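# ORDERING CAUSAL TRAJECTORIES: A SCALAR PROOF OF GENERIC MECHANISM RECOVERY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When several linear causal mechanisms are observed through their sum, independent component analysis describes the responses to their noise sources without labeling them. The main theorem of *Unmixing Causal Dynamics* (UCD) states that the unordered, normalized responses of each source generically determine all mechanisms. We give a short proof. A relabeling that yields another model at a generic parameter satisfies certain polynomial identities. These can be evaluated where every variable follows the same scalar autoregression, and there one comparison of degrees shows that no horizon has moved. The proof needs no classification of horizon symmetries, no analysis of time reversal, and no LiNGAM permutation step. It also covers lag order one and does not assume non-collinear responses.

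## 1 INTRODUCTION

An aggregate time series can hide several causal graphs on the same variables. The UCD paper (Anonymous, 2027) studies whether these graphs are identifiable when each mechanism is a linear temporal structural equation model. It starts from the propagation columns supplied by overcomplete independent component analysis (OICA), assumed to be normalized and sorted by noise source. Three labels remain unknown: the horizon of each column, the variable of each source, and the mechanism of each source. UCD Theorem A.4 states that the causal parameters are nevertheless generically unique.

The original proof orders one source at a time. It narrows the possible horizon permutations to the identity and the reversal, derives the reversed recurrence, and excludes it using startup equations and a perturbation argument. It then groups sources into mechanisms and assigns them to variables by the ICA-LiNGAM argument.

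In contrast, we test all sources of a candidate mechanism together. Their horizon-zero matrix has unit diagonal and determinant one, so the test is polynomial and remains informative at scalar parameters, where the single-source rank condition fails. The main contributions are:

(i) We give a self-contained proof of UCD Theorem A.4 (Section 4). Beyond elementary algebra, it uses only that the zero set of a nonzero real polynomial has Lebesgue measure zero.

(ii) We remove the hypotheses $L>1$ and pairwise non-collinearity from that theorem.

(iii) For completeness, we also prove the intermediate single-source statement, UCD Theorem A.3, and treat unknown source scales (Appendix A). The main proof uses neither result.

## 2 RELATED WORKS

**Identifiability of Temporal Causal Models.** The closest work is Appendix A.6 of the UCD paper, which contains the only earlier proof we know. We take four ingredients from it: the polynomial measure-zero argument, the assignment of degree $\ell$ to lag $\ell$, the grouping of sources by dynamic signature, and the scalar parameter family, which it uses to exclude reversal. Our contribution is to reduce the whole ordering problem to that family and solve it there. Gong et al. (2015) and Tank et al. (2017) resolve related OICA ambiguities for subsampled first-order autoregressions, using assumptions that distinguish the noise distributions. Shimizu et al. (2006) resolve the instantaneous ambiguity by acyclicity.

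**Recovery from Unlabeled Measurements.** Generic recovery after an unknown permutation has been studied for distances (Boutin & Kemper, 2004; Gortler et al., 2018) and for linear measurements (Unnikrishnan et al., 2018; Hong & Tsakiris, 2025). Gortler et al. also turn a generic coincidence into a statement about all parameters and then pass to dimension one. We use none of these results.

## 3 PRELIMINARIES

There are $K$ mechanisms on $d$ variables, with maximum lag $L\ge1$ and horizons $0,\dots,\tau$. We write $[s^m]$ for the coefficient of $s^m$ in a formal power series.

**Definition 3.1** (Model and propagation matrices). A model is a tuple $\theta=(W_k,A_k^{(1)},\dots,A_k^{(L)})_{k=1}^K$ of real $d\times d$ matrices in which the graph of each $W_k$ is acyclic. Put $B_k^{(\ell)}=A_k^{(\ell)}(I-W_k)^{-1}$. The propagation matrices vanish for $h<0$ and satisfy

$$\Psi_{k,0}=(I-W_k)^{-\mathsf T},\qquad \Psi_{k,h}=\sum_{\ell=1}^L (B_k^{(\ell)})^{\mathsf T}\Psi_{k,h-\ell}\quad(h\ge1).\tag{1}$$

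Column $j$ of $\Psi_{k,h}$ is denoted by $\psi_{k,j,h}$.

**Definition 3.2** (Source data). The source data of $\theta$ are the $Kd$ multisets $\{\psi_{k,j,0},\dots,\psi_{k,j,\tau}\}$, given without the labels $(k,j)$.

This is the information on which UCD Theorem A.4 conditions. Its normalization resolves scaling and leaves only permutations, as in UCD Eq. (40).

**Dynamic Signatures.** The signature of mechanism $k$ is $M_k=[(B_k^{(1)})^{\mathsf T},\dots,(B_k^{(L)})^{\mathsf T}]$. For $1\le h\le\tau$, let column $h$ of $U_{k,j}$ stack $\psi_{k,j,h-1},\dots,\psi_{k,j,h-L}$, and let column $h$ of $V_{k,j}$ be $\psi_{k,j,h}$. Then Eq. (1) gives

$$V_{k,j}=M_kU_{k,j}.\tag{2}$$

**Parameter Space.** Let $\Theta$ be the vector space of models in which each $W_k$ is supported on a fixed acyclic graph. The lag matrices may be unrestricted, or any chosen off-diagonal entries may be fixed at zero. Since $(I-W_k)^{-1}=\sum_{r<d}W_k^r$, all propagation matrices are polynomial on $\Theta$. Restricting to an open subset, such as the stable models, preserves every measure-zero statement below.

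## 4 METHOD

We write down equations that every mechanism satisfies, solve the ordering problem for scalars, and reduce the general problem to that case.

### 4.1 EQUATIONS OF A MECHANISM

Suppressing $k$, Eq. (1) is equivalent to

$$\Big(\sum_{h\ge0}\Psi_hs^h\Big)^{-1}=I-W^{\mathsf T}-\sum_{\ell=1}^L(A^{(\ell)})^{\mathsf T}s^\ell.\tag{3}$$

By acyclicity, $\Psi_0$ is unit triangular after reordering the variables. It therefore has unit diagonal, and its inverse is its adjugate $G=\operatorname{adj}\Psi_0$. Expanding the left side of Eq. (3) as a geometric series gives

$$\operatorname{diag}\Psi_0=\mathbf 1,\qquad [s^m]\sum_{r=0}^{\tau}\Big(-G\sum_{h=1}^{\tau}\Psi_hs^h\Big)^rG=0\quad(L<m\le\tau).\tag{4}$$

These are polynomial equations in the entries of $\Psi_0,\dots,\Psi_\tau$.

### 4.2 SCALAR HORIZON ORDERING

For indeterminates $a_1,\dots,a_L$, define polynomials $p_h$ by

$$\sum_{h\ge0}p_hs^h=\frac1{1-a_1s-\dots-a_Ls^L}.$$

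Give $a_\ell$ weight $\ell$. Then $p_0=1$, and $p_h$ is nonzero and homogeneous of weight $h$. For $1\le h\le L$, the polynomial $p_h$ is $a_h$ plus a polynomial in $a_1,\dots,a_{h-1}$. Hence $p_1,\dots,p_L$ are algebraically independent, and each has a linear term.

**Theorem 4.1** (Uniqueness of the scalar ordering). *Let $\tau>L$, and let $\pi$ be a permutation of $\{1,\dots,\tau\}$. If the scalars $1,p_{\pi(1)},\dots,p_{\pi(\tau)}$ satisfy Eq. (4) identically in $a_1,\dots,a_L$, then $\pi$ is the identity.*

*Proof.* For these scalars, Eq. (4) reads

$$p_{\pi(m)}=\sum_{r=2}^{m}(-1)^r\sum_{\substack{h_1+\dots+h_r=m\\ h_1,\dots,h_r\ge1}}p_{\pi(h_1)}\cdots p_{\pi(h_r)}\qquad(L<m\le\tau).\tag{5}$$

The right side has no linear term, so $\pi(m)>L$ whenever $m>L$. Thus $\pi$ permutes $\{1,\dots,L\}$.

Take $m=L+1$. The right side is now a polynomial in the independent variables $p_1,\dots,p_L$. No monomial cancels, because its sign depends only on its number of factors. Every monomial therefore has the weight of the left side. The term $(h_1,\dots,h_r)=(h,1,\dots,1)$ gives

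$$\pi(h)+(L+1-h)\,\pi(1)=\pi(L+1)\qquad(1\le h\le L).\tag{6}$$

So $\pi$ is increasing on $\{1,\dots,L\}$ and fixes this set pointwise.

Finally, the unpermuted sequence also satisfies Eq. (5), which determines each later term from the earlier ones. Hence $p_{\pi(m)}=p_m$ for all $m\le\tau$, and comparing weights gives $\pi(m)=m$. □

### 4.3 MECHANISM GROUPING AND CAUSAL RECOVERY

**Theorem 4.2** (Generic recovery from source data). *Let $\tau>L$. There is a proper algebraic subset $\mathcal N\subset\Theta$, hence of measure zero, with the following property. Suppose that $\theta\in\Theta\setminus\mathcal N$, that $\operatorname{rank}U_{k,j}=dL$ for every source, and that $M_1,\dots,M_K$ are distinct. Then every model $\bar\theta$ with the same source data equals $\theta$ up to a permutation of the mechanisms.*

The model $\bar\theta$ need not be generic or belong to $\Theta$. UCD Theorem A.4 makes the same rank and signature assumptions, together with $L>1$, $\tau>dL$ and non-collinearity, so it is a special case.

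*Proof.* **Passing to identities.** A *matching* assigns to the labels $(q,j)$, bijectively, the sources $(k,i)$ of $\theta$, each with its own permutation $\pi$ of $\{0,\dots,\tau\}$. It defines matrices $\bar\Psi_{q,h}(\theta)$ whose $j$th column is $\psi_{k,i,\pi(h)}(\theta)$. Substituting them into Eq. (4), over all matchings and all $q$, gives finitely many polynomial equations on $\Theta$. Let $\mathcal N$ be the union of the solution sets of those equations that do not hold identically.

If $\bar\theta$ has the same source data as $\theta$, its propagation matrices are $\bar\Psi_{q,h}(\theta)$ for some matching. The equations of this matching hold at $\theta\notin\mathcal N$, so they hold throughout $\Theta$.

**Variables and horizons.** Evaluate these identities at $W_k=0$ and $A_k^{(\ell)}=a_\ell I$ for all $k,\ell$. There $\Psi_{k,h}=p_hI$, so column $j$ of $\bar\Psi_{q,h}$ is $p_{\pi(h)}e_i$, where $e_i$ is the $i$th standard basis vector. The unit diagonal in Eq. (4) forces $i=j$ and $\pi(0)=0$. Thus every $\bar\Psi_{q,h}$ is diagonal at these parameters, and $\bar\Psi_{q,0}=I$. Theorem 4.1, applied to each diagonal entry, shows that every $\pi$ in the matching is the identity.

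**Mechanisms.** Return to $\theta$. Source $(q,j)$ of $\bar\theta$ has the same ordered columns as a source $(k_j,j)$ of $\theta$. Applying Eq. (2) to both models gives $\bar M_qU_{k_j,j}=M_{k_j}U_{k_j,j}$, so $M_{k_j}=\bar M_q$ by full row rank. Since the signatures are distinct, all $k_j$ equal one index $k$. Therefore $\bar\Psi_{q,h}=\Psi_{k,h}$ for $h\le\tau$, and Eq. (3) gives $\bar W_q=W_k$ and $\bar A_q^{(\ell)}=A_k^{(\ell)}$. The map $q\mapsto k$ is a permutation because the matching is bijective. □

**Comparison with the Original Proof.** The grouping step is retained from UCD. Theorem 4.1 replaces both the classification of symmetries (UCD Theorem A.2, whose key relation, Eq. (30), is argued informally) and the treatment of reversal (UCD Eqs. (32)–(37) and the subsequent perturbation). The equality $i=j$, read from one diagonal entry, replaces the ICA-LiNGAM step.

## 5 CONCLUSION

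Generic recovery of latent mechanisms from their source data reduces to a statement about one scalar autoregression. The unit diagonal fixes the variable labels and horizon zero, a comparison of weights fixes the other horizons, and the signatures group the sources.

## AI USE STATEMENT

This paper, including its proofs, was written by an AI system. The proofs have not been machine-verified.

## A APPENDIX

### A.1 Generic Ordering of a Single Source

Section 4 bypasses UCD Theorem A.3, which orders one source without seeing the others. That statement also reduces to scalars. Its proof below follows the UCD outline: show that the permutation is affine and exclude reversal.

Work modulo $s^{\tau+1}$ and put $n=dL$. A *trajectory* is a series

$$y=\sum_{h=0}^\tau y_hs^h=Q^{-1}v,\qquad Q=I-\sum_{\ell=1}^LD_\ell s^\ell,\quad D_\ell\in\mathbb R^{d\times d},\quad v\in\mathbb R^d.$$

Equivalently, $V(y)=MU(y)$ for some $M$, with $U,V$ formed as in Section 3. This includes the startup equations. Write $(\pi y)_h=y_{\pi(h)}$.

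**Proposition A.1** (Single-source ordering). *Let $d,L\ge2$, $\tau>dL$ and $v\ne0$. For almost every $D=(D_1,\dots,D_L)$, the identity is the only permutation $\pi$ for which $\pi y$ is a trajectory.*

Taking $v=\psi_{k,j,0}$ and $D_\ell=(B_k^{(\ell)})^{\mathsf T}$ and applying Fubini's theorem gives UCD Theorem A.3, with the lag matrices unrestricted. Its non-collinearity assumption already forces $d\ge2$.

*Proof.* Let $X$ be the common zero set of all polynomials that vanish on every trajectory. A linear map preserves $X$ if it sends every trajectory into $X$. Hence, if $\pi X\not\subseteq X$, the pairs $(D,v)$ with $\pi y\in X$ form a proper algebraic set. This null set is invariant under $(D,v)\mapsto(gDg^{-1},gv)$ for invertible $g$. Its sections over nonzero $v$ are thus linear images of one another, and all are null. It remains to show that $\pi X\subseteq X$ forces $\pi$ to be the identity.

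**Two symmetries.** Suppose $\pi X\subseteq X$. Then $\pi^{-1}$, a power of $\pi$, also preserves $X$. So do the two classical substitutions

$$g_\lambda y=y(e^\lambda s),\qquad g_\lambda y=(1-\lambda s)^{-L}\,y\big(s/(1-\lambda s)\big),$$

which replace $Q$ by $Q(e^\lambda s)$ and $(1-\lambda s)^LQ(s/(1-\lambda s))$. Let $T_1,T_2$ be the respective derivatives of $\pi g_\lambda\pi^{-1}$ at $\lambda=0$. Both act coordinatewise, and $(T_1y)_h=\pi(h)y_h$.

**Reduction to scalars.** We claim that for $T\in\{T_1,T_2\}$ and every scalar polynomial $f$ with $\deg f\le L$ and $f(0)=1$,

$$[s^m]\,f^2\,T(1/f)=0\qquad(L<m\le\tau).\tag{7}$$

On $X$, the matrix obtained by stacking $U$ and $V$ has rank at most $n$. Let $y$ be a trajectory with $\operatorname{rank}U(y)=n$. For small $\lambda$, the point $y^\lambda=\pi g_\lambda\pi^{-1}y\in X$ still has $\operatorname{rank}U=n$. It is therefore a trajectory, with coefficients $VU^{\mathsf T}(UU^{\mathsf T})^{-1}$ smooth in $\lambda$. Differentiating $Q^\lambda y^\lambda=v^\lambda$ at zero and multiplying by $\det Q$ gives

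$$(\det Q)\,Q\,Ty=(\det Q)\,\dot v-\dot Q\,(\operatorname{adj}Q)\,v.$$

The right side has degree at most $n$, so

$$[s^m](\det Q)\,Q\,Ty=0\qquad(n<m\le\tau).\tag{8}$$

The rank condition holds on a nonempty open set of pairs $(D,v)$. Indeed, take $v=e_1$, let $D_L$ be the shift $e_i\mapsto e_{i+1}$ with $e_d\mapsto0$, and set the other $D_\ell$ to zero. The first $n$ columns of $U$ then form a permutation matrix. Since Eq. (8) is polynomial in $(D,v)$, it holds for all pairs.

Now take $v=e_1$ and $Q=\operatorname{diag}(f,f_2,\dots,f_d)$. Eq. (8) becomes $[s^m]\,f_2\cdots f_d\,f^2T(1/f)=0$. The products $f_2\cdots f_d$ span all polynomials of degree at most $n-L$. Replacing them by $1,s,\dots,s^{n-L}$ proves Eq. (7).

**Determining the permutation.** Take $f=1-s$. Eq. (7) says that the coefficient of $s^h$ in $T(1/f)$ is affine in $h$ on $J=\{L-1,\dots,\tau\}$. For $T_1$ this coefficient is $\pi(h)$, so $\pi$ is affine on $J$, with some slope $c$. For $T_2$ it is $\pi(h)+L-1$ if $\pi(h)\ne0$, and zero otherwise. The difference of the two is affine on $J$ and equals $L-1\ne0$ at all but at most one point. Since $|J|\ge3$, it is constant. In particular, $\pi(\tau)\ne0$.

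Next take $T=T_1$, $f=1-as^i-bs^L$ and $m=L+i$, where $1\le i\le L$. The coefficient of $ab$ in Eq. (7) is

$$2\big(\pi(L+i)-\pi(L)-\pi(i)+\pi(0)\big)=0.$$

Hence $\pi(i)=\pi(0)+ci$, and $\pi$ is affine on all of $\{0,\dots,\tau\}$. It is the identity or the reversal, and $\pi(\tau)\ne0$ excludes the reversal. □

### A.2 Unknown Source Scales

**Corollary A.2** (Recovery under a weaker normalization). *Let $d,L\ge2$ and $\tau>dL$, with unrestricted lag matrices. Under the rank and signature assumptions of Theorem 4.2, its conclusion holds for almost every $\theta$ even if each source's multiset is known only up to a nonzero factor.*

*Proof.* Proposition A.1 fixes the horizons. Eq. (2) is unaffected by scaling a source, so the grouping step of Theorem 4.2 pairs each $q$ with a distinct $k$ such that $\bar M_q=M_k$ and $\bar\Psi_{q,0}=\Psi_{k,0}P\Lambda$. Here $P$ is a permutation matrix and $\Lambda$ is invertible and diagonal.

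We finish with the argument of Shimizu et al. (2006). The matrix $I-\bar W_q^{\mathsf T}=\Lambda^{-1}P^{-1}(I-W_k^{\mathsf T})$ has unit diagonal. A nontrivial cycle of $P$ would therefore give a directed cycle of $W_k$. Thus $P=I$, and then $\Lambda=I$. So $\bar W_q=W_k$, and equal signatures give equal lag matrices. □

### A.3 Limitations

Like UCD Theorem A.4, these results assume that the OICA columns have been recovered and sorted by source. We make no claim about genericity within a subspace that forces a diagonal lag coefficient to vanish. The scalar family used by both the original proof and ours does not lie in such a subspace.
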